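\documentclass[10pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The price of consistency in quantum model selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model selection method should identify the correct model, as BIC does, and should give a small worst-case generalization error, as AIC does. For regular classical models these goals are incompatible. We determine the trade-off between them for nested smooth models of quantum states, optimized over all measurements on $n$ copies. For invertible states, if the probability of overfitting is at most $\alpha$ with $1\ll\log(1/\alpha)\ll n$, the smallest worst-case quantum relative entropy risk is $(\kappa+o(1))\log(1/\alpha)/n$. We give $\kappa$ in closed form and construct a criterion, based on a collective ``quantum deviance'', that attains it. Classically $\kappa=1$. For a quantum Boltzmann machine compared with full tomography, $\kappa=1$ exactly when its Hamiltonian terms span a Lie algebra, and $\kappa>1$ otherwise. For states of lower rank, with infidelity as the loss, the conflict can disappear, and we give the geometric condition under which it does. In particular, one procedure consistently decides whether a pure state of three or more qubits is a product state, attains the exact asymptotic minimax constant of pure-state tomography, and estimates product states as accurately as if their structure were known.
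\end{abstract}

\section{Introduction}\label{sec:intro}

A quantum state is usually reconstructed within a parametric family, since unrestricted tomography needs many copies. The experimenter must then decide from the data whether a small family is adequate or a larger one is required. The decision has two purposes. One is identification: we want to know whether an interaction is present, or whether a state is entangled. The other is prediction: the state that is finally reported should be close to the true one.

In classical statistics these purposes are served by different criteria. AIC \cite{Akaike} has worst-case risk of the optimal order $1/n$, but it selects an unnecessarily large model with a probability that does not vanish. BIC \cite{Schwarz} is consistent, but its worst-case risk is of order $(\log n)/n$. Yang \cite{Yang} proved that no method combines the two strengths. Leeb and P\"otscher \cite{LP} proved the corresponding result for estimators with the oracle property; see also Ref.~\cite{PG}.

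In quantum state estimation, AIC and BIC have mostly been applied to the outcome distribution of a given measurement \cite{Usami,Yin,GKD,Ferrie}. Yano and Yamamoto \cite{YY} argued that the reported state should be judged by the quantum relative entropy. They derived analogues of AIC and of Takeuchi's criterion for this loss, and singular models were treated in Ref.~\cite{YMY}. These criteria use a fixed tomographically complete measurement. Ref.~\cite{YY} points out that such a measurement is not optimal, and raises the possibility of quantum criteria of the BIC type. This leads to a basic question: when the measurement may be chosen freely, what is the best that any model selection method can do?

In this paper we answer the question for two nested smooth models. Theorem~\ref{thm:price} gives the optimal trade-off between the overfitting probability and the worst-case risk, with its exact constant. Theorem~\ref{thm:share} characterizes the models for which the strengths of AIC and BIC can be shared. Such models exist, in contrast to the regular classical case. Theorem~\ref{thm:free} shows that for many pure-state models consistency costs nothing, even in the leading constant. To our knowledge, none of these results was known.

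The main idea is as follows. The Bogoljubov--Kubo--Mori (BKM) metric, which is the Hessian of the relative entropy, is an average of a one-parameter family of metrics. The \emph{loss} caused by using the small model is found by averaging first and then minimizing over the parameters of that model. We show that the \emph{evidence} against the small model is found in the opposite order, with the parameters allowed to be complex. The ratio of the two is the price of consistency. For rank-deficient states the evidence can be infinite on this scale, and then the price vanishes.

Several earlier results are close to parts of our argument. Tests with nuisance parameters at a fixed level were studied for Gaussian states in Ref.~\cite{KH}, and for a scalar parameter of a general model in Ref.~\cite{KLY}. The role of the BKM metric in large deviations goes back to Hayashi \cite{Hayashi02}. It is known that the Stein exponent against a composite hypothesis can be smaller than the minimal relative entropy \cite{BBH,MSW}. For arbitrarily varying sources, Ref.~\cite{BRT} gives a criterion for equality in terms of the modular group, which is analogous to our Proposition~\ref{prop:G}(c). The Gaussian quantity behind our formula is the entropy of a coherent state relative to a real subspace \cite{CLR}, and our use of complex interpolation follows the approach of Ref.~\cite{Beigi}. Tests with one-sided error for pure states are familiar from property testing \cite{HM}. Quantum Hodges and James--Stein estimators appear in Ref.~\cite{FY}.

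Section~\ref{sec:classical} recalls the classical trade-off. Section~\ref{sec:quantum} states the quantum results and defines the optimal criterion. Section~\ref{sec:demo} evaluates them for concrete models, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Classical information criteria: AIC and BIC}\label{sec:classical}

Take $n$ samples from $\mathcal N(\theta,I_p)$, and let the small model be $\theta=0$. An information criterion compares the deviance $n|\bar x|^2$ with a penalty. It reports $\bar x$ if the deviance is larger, and $0$ otherwise. The penalty of AIC is $2p$, so it overfits with the constant probability $\Pr(\chi^2_p>2p)$. The penalty of BIC is $p\log n$, so it overfits with probability $n^{-p/2+o(1)}$.

Suppose more generally that a method overfits with probability at most $\alpha$, where $\alpha\to0$. By the Neyman--Pearson lemma, it almost always selects the small model when $n|\theta|^2/2\le(1-\delta)\log(1/\alpha)$, for any fixed $\delta>0$. In that case the Kullback--Leibler loss is $|\theta|^2/2$. The penalty $2(1+o(1))\log(1/\alpha)$ matches this bound, so the best worst-case risk is
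\begin{equation}\label{eq:classical}
 (1+o(1))\,\frac{\log(1/\alpha)}{n}.
\end{equation}
The constant is $1$ because the same divergence measures both the loss and the evidence. We will see that this coincidence fails for quantum states.

\section{Optimal quantum model selection}\label{sec:quantum}

\subsection{Setting}

Let $\M_0\subset\M_1$ be smooth embedded submanifolds, without boundary, of the set of rank-$r$ density matrices on $\C^d$. We assume that $\M_0$ is closed in $\M_1$ and has smaller dimension. The true state $\rho$ lies in a compact set $K\subset\M_1$. Put $K_0=\M_0\cap K$ and $K_0^\circ=\M_0\cap\operatorname{int}K$, where the interior is taken in $\M_1$, and assume $K_0^\circ\ne\emptyset$. At a point $\sigma\in\M_0$ we write $T_0\subset T_1$ for the two tangent spaces, $T_0^\C=T_0+iT_0$, and $P$ for the support projector of $\sigma$. The norm $\|\cdot\|$ is the Hilbert--Schmidt norm.

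The loss $\ell$ is a continuous function on $\M_1\times\M_1$ with $\ell(\rho,\rho')\ge c\|\rho-\rho'\|^2$ for some $c>0$. It is locally quadratic: for a continuous Riemannian metric $g$ on $\M_1$,
\begin{equation}\label{eq:loss}
 \rho_n,\rho_n'\to\sigma,\quad \eps_n\to0,\quad \frac{\rho_n-\rho_n'}{\eps_n}\to h
 \quad\Longrightarrow\quad \frac{\ell(\rho_n,\rho_n')}{\eps_n^2}\to\frac12 g(h,h).
\end{equation}
The main example is $\ell(\rho,\rho')=D(\rho\|\rho')=\Tr\rho(\log\rho-\log\rho')$ with $r=d$, for which $g$ is the BKM metric. The infidelity is an example for every $r$.

A \emph{procedure} is an arbitrary POVM on $n$ copies whose outcome is a label $\hat m\in\{0,1\}$ and a state $\hat\sigma\in\M_{\hat m}$. Its \emph{overfitting probability} is $\sup_{\rho\in K_0}\Pr_\rho(\hat m=1)$, and its \emph{risk} is $\sup_{\rho\in K}\E_\rho\,\ell(\rho,\hat\sigma)$. Let $R_n(\alpha)$ be the infimum of the risk over all procedures with overfitting probability at most $\alpha$. If the risk tends to zero, so does the probability of selecting $\M_0$ at any fixed $\rho\in K\setminus\M_0$. Consistency then amounts to $\alpha\to0$.

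\subsection{The price of consistency}

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\sigma\in\M_0$. Tangent vectors satisfy $(1-P)h(1-P)=0$. For a complex matrix $A$ with this property and $0<t<1$, define in the eigenbasis of $\sigma$
\[
 \|A\|_t^2=\sum_{i,j:\ \lambda_i+\lambda_j>0}\frac{|A_{ij}|^2}{t\lambda_i+(1-t)\lambda_j}.
\]
When $r=d$, the BKM metric is $\int_0^1\|h\|_t^2\,dt$. The central quantities of this paper are
\begin{equation}\label{eq:G}
 G(h)=\int_0^1\min_{v\in T_0^\C}\|h-v\|_t^2\,dt\in[0,\infty],
 \qquad
 \kappa(\sigma)=\sup_{0\ne h\in T_1,\ h\perp T_0}\frac{g(h,h)}{G(h)},
\end{equation}
where $\perp$ refers to $g$ and $1/\infty=0$. Since $G(h)>0$ for $h\notin T_0$, the number $\kappa(\sigma)$ is finite.

\begin{theorem}\label{thm:price}
Let $\alpha_n\to0$ and $L=\log(1/\alpha_n)$. Assume either that $r=d$ and $L=o(n)$, or that $r$ is arbitrary and $\alpha_n\ge1/n$. Then
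\[
 \sup_{K_0^\circ}\kappa\ \le\ \liminf_{n\to\infty}\frac{nR_n(\alpha_n)}{L}\ \le\ \limsup_{n\to\infty}\frac{nR_n(\alpha_n)}{L}\ \le\ \max_{K_0}\kappa .
\]
The upper bound holds for every $r$ whenever $L=o(n)$.
\end{theorem}

The two sides differ only through the boundary of $K$. They agree if $K=\M_1$ is compact. They also agree if $r=d$ and $K_0^\circ$ is dense in $K_0$, because $\kappa$ is then continuous. In these cases
\[
 R_n(\alpha_n)=\Big(\max_{K_0}\kappa+o(1)\Big)\frac{\log(1/\alpha_n)}{n},
\]
which is the quantum counterpart of Eq.~\eqref{eq:classical}. The lower bound is proved in Appendix~\ref{app:lower} and the upper bound in Appendix~\ref{app:upper}.

To evaluate $G$, we use the observables that are insensitive to the small model. Let $X_1,\dots,X_k$ be a basis of the real space
\[
 \mathcal N_\sigma=\{X=X^\dagger:\ (1-P)X(1-P)=0,\ \Tr\sigma X=0,\ \Tr vX=0\text{ for all }v\in T_0\},
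\]
and put
\[
 Z_{ab}=\Tr\sigma X_aX_b,\qquad Z_t=(1-t)Z+tZ^{T},\qquad u_a=\Tr hX_a .
\]
The real part of $Z$ is positive definite, so we can choose the basis with $Z=I+iS$, where $S$ is real and antisymmetric. Let $e_j$ be orthonormal eigenvectors of $iS$ for its positive eigenvalues $\mu_j$. These satisfy $\mu_j\le1$ because $Z^T\ge0$. The vectors $\bar e_j$ belong to the eigenvalues $-\mu_j$, and we can write
\begin{equation}\label{eq:u}
 u=u^0+\sum_j(w_je_j+\bar w_j\bar e_j),\qquad Su^0=0 .
\end{equation}
Finally, let $\mathcal C_\sigma=\{(1-P)vP: v\in T_0^\C\}$.

\begin{proposition}\label{prop:G}
Let $\sigma\in\M_0$ and $h\in T_1$.
\begin{itemize}
\item[(a)] With the convention $0\cdot\infty=0$,
\[
 G(h)=\int_0^1u^TZ_t^{-1}u\,dt=|u^0|^2+2\sum_j|w_j|^2\,\frac{\artanh\mu_j}{\mu_j}.
\]
\item[(b)] $G(h)=\infty$ if and only if $(1-P)hP\notin\mathcal C_\sigma$.
\item[(c)] If $r=d$ and $\ell=D$, then $\kappa(\sigma)\ge1$. If in addition $\M_1$ consists of all invertible states, then $\kappa(\sigma)=1$ if and only if $i[\log\sigma,T_0]\subset T_0$.
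\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:G}.

\subsection{An optimal criterion: the quantum deviance}\label{sec:criterion}

The upper bound is attained by the following procedure. It has four constants, $\delta$ and $\gamma$ small and $R$ and $A$ large, which are chosen in Appendix~\ref{app:upper}. Put $\eps=\sqrt{L/n}$.

\begin{enumerate}
\item Use $\lfloor\delta n\rfloor$ copies to obtain a tomographic estimate $\tilde\rho\in K$ and its best approximation $\tilde\sigma$ in $\M_0$. If $\|\tilde\rho-\tilde\sigma\|>R\eps$, select $\M_1$.
\item Otherwise, divide the remaining copies into $B$ blocks of size $m=\lfloor A/\eps^2\rfloor$. With $X_a$ and $Z_t$ evaluated at $\tilde\sigma$, measure on each block the observable
\begin{equation}\label{eq:W}
 W=\frac12\sum_{a,b}\Gamma_{ab}\bar X_a\bar X_b,\qquad
 \bar X_a=\frac1{\sqrt m}\sum_{i=1}^mX_a^{(i)},\qquad
 \Gamma=\int_\gamma^{1-\gamma}Z_t^{-1}\,dt .
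\end{equation}
The matrix $\Gamma$ is real and symmetric, and $W$ does not depend on the choice of basis.
\item Let $W_1,\dots,W_B$ be the outcomes and $\Lambda=\sum_{b=1}^B\min(W_b,2A)$. Select $\M_1$ if and only if
\begin{equation}\label{eq:rule}
 2\Lambda>2(1+\delta)^2\log(1/\alpha_n).
\end{equation}
\end{enumerate}
The reported state is $\tilde\rho$ if $\M_1$ is selected, and $\tilde\sigma$ otherwise.

We call $2\Lambda$ the quantum deviance; the right-hand side of Eq.~\eqref{eq:rule} is the penalty. If the $X_a$ commute, $2W$ is Rao's score statistic up to the factor $1-2\gamma$. In general its null distribution tends to that of a multiple of a $\chi^2$ variable plus thermal oscillator energies (Lemma~\ref{lem:wilks}). The criterion involves no matrix logarithm of an $n$-copy operator and no optimization over POVMs.

\subsection{Sharing the strengths of AIC and BIC}

By Proposition~\ref{prop:G}(b), $\kappa(\sigma)=0$ exactly when
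\begin{equation}\label{eq:S}
 (1-P)hP\notin\mathcal C_\sigma\qquad\text{for all }h\in T_1\setminus T_0 .
\end{equation}
In words, every new direction must move the support of $\sigma$ in a way that no complex combination of the old directions does. This is impossible if $r=d$.

\begin{theorem}\label{thm:share}
\begin{itemize}
\item[(i)] Suppose that $\dim\mathcal C_\sigma$ is constant on $\M_0$ and that \eqref{eq:S} holds at every $\sigma\in K_0$. Then for every $j\ge1$ there is a sequence of procedures with overfitting probability $O(n^{-j})$ and risk $O(1/n)$.
\item[(ii)] Suppose that \eqref{eq:S} fails at some $\sigma\in K_0^\circ$. Then $nR_n(\alpha_n)\to\infty$ whenever $\alpha_n\to0$.
\end{itemize}
\end{theorem}

Part (ii) follows from Theorem~\ref{thm:price} applied to $\max(\alpha_n,1/n)$. Part (i) is proved in Appendix~\ref{app:share}.

For pure states, \eqref{eq:S} holds whenever $\M_0$ is a complex submanifold of projective space, and then much more is true. Recall that the minimax infidelity for estimating a pure state in $\C^d$ from $n$ copies is $(d-1)/(n+d)$. It is attained, with constant risk, by the covariant measurement \cite{Hayashi98,BM}.

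\begin{theorem}\label{thm:free}
Let $K=\M_1$ be the set of all pure states on $\C^d$, let $\ell$ be the infidelity, and let $\M_0$ be a compact complex submanifold of complex dimension $q\le d-3$. There is a sequence of procedures with overfitting probability tending to zero such that
\[
 \sup_{\rho\in\M_1}\E_\rho\,\ell(\rho,\hat\sigma)=\frac{d-1+o(1)}{n},
 \qquad
 \sup_{\rho\in\M_0}\E_\rho\,\ell(\rho,\hat\sigma)\le\frac{q+o(1)}{n}.
\]
\end{theorem}

The value $q/n$ is the optimal Cram\'er--Rao type bound for the model $\M_0$ taken alone \cite{FN}. The procedure therefore has the oracle property and is also asymptotically minimax. For regular classical models, the oracle property forces $n$ times the worst-case risk to diverge \cite{LP}. The proof is in Appendix~\ref{app:free}.

\section{Analytic demonstration}\label{sec:demo}

\paragraph{Quantum Boltzmann machines.}
Let $\mathcal L$ be a proper real subspace of the Hermitian matrices that contains the identity, and let $\M_0=\{e^{-H}/\Tr e^{-H}:H\in\mathcal L\}$. We compare it with the model $\M_1$ of all invertible states, with $\ell=D$. The space $T_0$ is the image of $\{Y\in\mathcal L:\Tr\sigma Y=0\}$ under $Y\mapsto\int_0^1\sigma^sY\sigma^{1-s}ds$. This map is invertible and commutes with $[H,\cdot\,]$. By Proposition~\ref{prop:G}(c),
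\[
 \kappa(\sigma)=1\iff i[H,\mathcal L]\subset\mathcal L .
\]
The condition is linear in $H$, so it holds on an open set of Hamiltonians only if it holds for all of them. Thus the classical law \eqref{eq:classical} is valid exactly when $i\mathcal L$ is a Lie algebra. For the transverse-field Ising model, for example, every procedure pays strictly more.

The excess can be arbitrarily large. For a qubit with Pauli matrices $\mathsf X,\mathsf Y,\mathsf Z$, take $\mathcal L=\operatorname{span}\{I,\mathsf X,\mathsf Z\}$, and let $H$ have eigenvalues $\pm\beta$. Then $\mathcal N_\sigma$ is spanned by $\mathsf Y$. For $h=\mathsf Y/2$ we have $G(h)=1$ and $g(h,h)=\beta\coth\beta$. Hence $\kappa(\sigma)=\beta\coth\beta$, which diverges at low temperature.

\paragraph{Comparison with a fixed measurement.}
Suppose that every copy is measured with the same finite POVM, as in Ref.~\cite{YY}. Let $\sigma\in K_0^\circ$ be a point where all outcomes have positive probability, and let $I_C$ be the classical Fisher information there. For $v\in T_0$, the log-likelihood ratio of $\sigma+\eps h+O(\eps^2)$ against $\sigma+\eps v+O(\eps^2)$ is $\frac L2I_C(h-v,h-v)+o(L)$ in probability under the former state. The argument of Section~\ref{sec:classical} shows that the price is then at least
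\[
 \sup_{0\ne h\in T_1,\ h\perp T_0}\ \frac{g(h,h)}{\min_{v\in T_0}I_C(h-v,h-v)}>0 .
\]
So the sharing in Theorems~\ref{thm:share} and \ref{thm:free} cannot be obtained from such data.

A fixed measurement also loses for invertible states. Take $\mathcal L=\operatorname{span}\{I,\mathsf Z\}$ and $H=\beta\mathsf Z$, so that $\kappa=1$. The Gill--Massar inequality \cite{GM} says that the values of $I_C$ in the directions $\mathsf X/2$ and $\mathsf Y/2$ sum to at most $1$. Every fixed measurement therefore pays at least $2\beta\coth\beta$ times as much as the quantum deviance.

\paragraph{Pure states.}
Product states of $N$ qubits form a compact complex manifold with $q=N$ and $d=2^N$. For $N\ge3$, Theorem~\ref{thm:free} gives a consistent test of entanglement together with an estimate whose infidelity is asymptotically at most $(2^N-1)/n$ for all states and $N/n$ for product states. Spin coherent states and Slater determinants are further examples of complex models.

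Purity alone is not enough. If $\M_0$ consists of the pure states with real amplitudes, then $\mathcal C_\sigma$ is the whole off-diagonal block and \eqref{eq:S} fails. For a unit imaginary displacement of the state vector, orthogonal to that vector, we have $G(h)=4$ and $g(h,h)=2$. Hence $R_n(\alpha_n)\sim\log(1/\alpha_n)/(2n)$ for $1/n\le\alpha_n\to0$.

\section{Conclusion}\label{sec:conclusion}

We have determined the optimal trade-off between identification and prediction for nested quantum models, over all measurements. It is governed by the ratio of the loss metric to the form $G$, and it is attained by the quantum deviance. Noncommutativity has two opposite effects. For invertible states and relative entropy it can only raise the price of consistency above the classical value. For rank-deficient states it can remove the price entirely.

Some cases are not covered. The dimension $d$ is fixed, and the models are smooth manifolds of equal rank; singular models and the selection of the rank require other methods. For $r<d$ our lower bound is proved only for $\alpha_n\ge1/n$. For $q=d-2$, Theorem~\ref{thm:share} gives the optimal rate, but we have not determined the optimal constant.

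\appendix

\section{Properties of $G$}\label{app:G}

We prove Proposition~\ref{prop:G}.

\medskip\noindent\textbf{Part (a).}
Work in the complex space of matrices $A$ with $(1-P)A(1-P)=0$. Under the Hilbert--Schmidt pairing, the norm dual to $\|\cdot\|_t$ has square $(1-t)\Tr\sigma X^\dagger X+t\Tr\sigma XX^\dagger$. For $X=\sum_ac_aX_a$ this equals $c^\dagger Z_tc$. The annihilator of $\C\sigma+T_0^\C$ is the complex span of the $X_a$. Hence the squared $t$-distance from $h$ to $\C\sigma+T_0^\C$ is
\[
 \sup_c\frac{|c^\dagger u|^2}{c^\dagger Z_tc}=u^TZ_t^{-1}u .
\]
The $t$-inner product of $\sigma$ with $A$ is $\Tr A$, which vanishes on $h$ and on $T_0^\C$. So the term $\C\sigma$ can be dropped, and the first equality follows. The second follows from $Z_t=I+(1-2t)iS$ and $\int_0^1(1\pm(1-2t)\mu)^{-1}dt=\artanh(\mu)/\mu$.

\medskip\noindent\textbf{Part (b).}
For $t\le1/2$, the entries of the block $PA(1-P)$ have weight $1/(t\lambda_i)$, and all other weights are bounded. The integrand in Eq.~\eqref{eq:G} is therefore bounded on $(0,1/2]$ if $Ph(1-P)=Pv(1-P)$ for some $v\in T_0^\C$. Otherwise it is at least a positive multiple of $1/t$. By taking adjoints, the first case is the condition $(1-P)hP\in\mathcal C_\sigma$. The integrand is symmetric under $t\mapsto1-t$, since $\|A\|_{1-t}=\|A^\dagger\|_t$.

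\medskip\noindent\textbf{Part (c).}
Taking $v=0$ gives $G(h)\le g(h,h)$. Equality holds if and only if $h$ is $t$-orthogonal to $T_0^\C$ for all $t$. Let $\Pi_\omega$ project onto the entries with $\log\lambda_i-\log\lambda_j=\omega$. These projections are orthogonal for $g$ and for every $t$-inner product. On the range of $\Pi_\omega$, the $t$-inner product is $g$ times $c_\omega/(te^\omega+1-t)$, with $c_\omega>0$. These functions of $t$ are linearly independent for distinct $\omega$. Thus equality holds if and only if every $\Pi_\omega h$ is $g$-orthogonal to $T_0^\C$.

Now let $T_1$ consist of all traceless Hermitian matrices. Equality for all $h\perp T_0$ means that the orthogonal complement of $T_0^\C$ in $T_1^\C$ is invariant under every $\Pi_\omega$. This is equivalent to the invariance of $T_0^\C$ under every $\Pi_\omega$, and hence under $[\log\sigma,\cdot\,]=\sum_\omega\omega\Pi_\omega$. \qed

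\section{Proof of the lower bound in Theorem~\ref{thm:price}}\label{app:lower}

Fix $\sigma\in K_0^\circ$ and $h\in T_1$ with $h\perp T_0$ and $G(h)<2$. Put $\eps=\sqrt{L/n}$, which tends to zero, and choose $\rho_n=\sigma+\eps h+O(\eps^2)$ in $K$. Consider procedures with overfitting probability at most $\alpha_n$, and let $M_n$ be the POVM element of the event $\hat m=1$. We will show that
\begin{equation}\label{eq:power}
 \Tr\rho_n^{\otimes n}M_n\to0 .
\end{equation}

This suffices. Indeed, near-minimizers $\sigma_n'\in\M_0$ of $\ell(\rho_n,\cdot)$ lie within $O(\eps)$ of $\sigma$. Along a subsequence, $(\sigma_n'-\sigma)/\eps\to v\in T_0$, and $g(h-v,h-v)\ge g(h,h)$. By Eqs.~\eqref{eq:loss} and \eqref{eq:power}, the risk is at least $(g(h,h)/2-o(1))\eps^2$. The supremum of $g(h,h)/2$ over the admissible $h$ is $\kappa(\sigma)$.

\subsection{Second-order perturbations}

\begin{lemma}\label{lem:compare}
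Under either assumption of Theorem~\ref{thm:price}, let $\tau_n,\tau_n'\to\sigma$ be rank-$r$ states with $\|\tau_n-\tau_n'\|=O(\eps^2)$, and let $0<a\le1$. If $\Tr\tau_n'^{\otimes n}M_n\le e^{-aL+o(L)}$, then $\Tr\tau_n^{\otimes n}M_n\le e^{-aL+o(L)}$.
\end{lemma}

\begin{proof}
Suppose first that $r=d$. For fixed $p>1$, let $Q_p=\Tr(\tau_n'^{\frac{1-p}{2p}}\tau_n\tau_n'^{\frac{1-p}{2p}})^p$. This is a smooth function of the two states, and it attains its minimum $1$ when they are equal. Hence $Q_p=1+O(\eps^4)$. The data processing inequality for the sandwiched R\'enyi divergence \cite{Beigi} gives
\[
 \Tr\tau_n^{\otimes n}M_n\le(\Tr\tau_n'^{\otimes n}M_n)^{1-1/p}\,Q_p^{n/p}.
\]
Since $n\eps^4=o(L)$ and $p$ is arbitrary, the claim follows.

Suppose next that $\alpha_n\ge1/n$. The map $\Psi\mapsto\Psi\Psi^\dagger$ from $d\times r$ matrices of rank $r$ to positive matrices of rank $r$ has smooth local sections. So the two states have purifications $\Psi,\Psi'$ with $\|\Psi-\Psi'\|=O(\eps^2)$. After a choice of phase, $\|\Psi^{\otimes n}-\Psi'^{\otimes n}\|^2\le n\|\Psi-\Psi'\|^2$. Therefore
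\[
 (\Tr\tau_n^{\otimes n}M_n)^{1/2}\le(\Tr\tau_n'^{\otimes n}M_n)^{1/2}+O(L/\sqrt n),
\]
and $L/\sqrt n\le Le^{-L/2}$.
\end{proof}

\subsection{An analytic family of purifications}

Let $\nu_s$ be the harmonic measure of the strip $0\le\operatorname{Re}z\le1$ at the point $s\in(0,1)$. It gives mass $s$ to the line $\operatorname{Re}z=1$ and mass $1-s$ to the line $\operatorname{Re}z=0$. For a bounded vector-valued function $F$ that is analytic on the closed strip,
\begin{equation}\label{eq:hirschman}
 F(s)=\int F\,d\nu_s,\qquad \log\|F(s)\|\le\int\log\|F\|\,d\nu_s .
\end{equation}
The inequality is Hirschman's form of the three-lines theorem \cite{Hirschman}, applied to $\langle F(s),F(z)\rangle$. Let $\Omega$ be a $d\times r$ matrix with $\Omega\Omega^\dagger=\sigma$.

\begin{lemma}\label{lem:disc}
There are $s\in(0,1)$ and an entire $d\times r$ matrix function $\eta$, bounded on the strip, such that
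\[
 \eta(s)=0,\qquad \Tr\Omega^\dagger\eta(z)=0,\qquad \int\|\eta\|^2d\nu_s<s,
\]
and $h+\eta(z)\Omega^\dagger+\Omega\eta(z)^\dagger\in T_0$ whenever $\operatorname{Re}z=1$.
\end{lemma}

\begin{proof}
For real $b\ne0$ let
\[
 \varphi_b(z)=\frac{e^{b(z-s)}-1}{1-e^{2b(1-s)}} .
\]
This function is bounded on the strip and vanishes at $s$. Direct substitution shows that
\begin{equation}\label{eq:phi}
 \varphi_b(z)+\overline{\varphi_{-b}(z)}=-1\qquad(\operatorname{Re}z=1).
\end{equation}
By the first identity in Eq.~\eqref{eq:hirschman},
\[
 \frac1s\int|\varphi_b|^2d\nu_s=\frac{se^{2b(1-s)}+(1-s)e^{-2bs}-1}{s\,(1-e^{2b(1-s)})^2}
 \ \xrightarrow{\ s\to0\ }\ f(b):=\frac{e^{2b}-1-2b}{(e^{2b}-1)^2}.
\]
We have $f(b)\to1/2$ as $b\to0$. For $0<\mu<1$, take $b=-\artanh\mu$ and $y=e^{2b}=(1-\mu)/(1+\mu)$. Then
\begin{equation}\label{eq:f}
 \frac{f(b)}{1+\mu}+\frac{f(-b)}{1-\mu}
 =\frac{(y-1-\log y)+(1-y+y\log y)}{(1+\mu)(y-1)^2}=\frac{\artanh\mu}{\mu}.
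\end{equation}

Use the decomposition \eqref{eq:u}. Since $G(h)<\infty$, we have $w_j=0$ whenever $\mu_j=1$. Let $b_j=-\artanh\mu_j$, let $b\neq0$ be small, and define
\[
 c(z)=\frac{\varphi_b+\varphi_{-b}}2\,u^0+\sum_{j:\,\mu_j<1}\Big(\frac{w_j\varphi_{b_j}}{1+\mu_j}\,e_j+\frac{\bar w_j\varphi_{-b_j}}{1-\mu_j}\,\bar e_j\Big),
 \qquad \eta(z)=\sum_ac_a(z)X_a\Omega .
\]
Clearly $\eta(s)=0$ and $\Tr\Omega^\dagger\eta=0$. Moreover, $\Tr X_a(\eta\Omega^\dagger+\Omega\eta^\dagger)=2\operatorname{Re}(Zc)_a$, and by Eq.~\eqref{eq:phi} this equals $-u_a$ on the line $\operatorname{Re}z=1$. On that line, $h+\eta\Omega^\dagger+\Omega\eta^\dagger$ is thus orthogonal to $\mathcal N_\sigma$. It is also Hermitian and traceless, and its kernel block vanishes. So it belongs to $T_0$.

Finally, $\|\eta\|^2=c^\dagger Zc$. Equation~\eqref{eq:f} gives
\[
 \limsup_{s\to0}\frac1s\int\|\eta\|^2d\nu_s\le\frac{f(b)+f(-b)}2|u^0|^2+\sum_{j:\,\mu_j<1}|w_j|^2\frac{\artanh\mu_j}{\mu_j}.
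\]
As $b\to0$, the right-hand side tends to $G(h)/2<1$. It remains to take $b$, and then $s$, small enough.
\end{proof}

\subsection{Proof of Eq.~\eqref{eq:power}}

Write $h=J\sigma+\sigma J$ with $J$ Hermitian, which is possible because $(1-P)h(1-P)=0$. Then $\Tr\sigma J=0$. Put
\[
 \xi(z)=J\Omega+\eta(z),\qquad \Psi(z)=\Omega+\eps\xi(z),\qquad \tau(z)=\frac{\Psi(z)\Psi(z)^\dagger}{1+\eps^2\|\xi(z)\|^2}.
\]
Since $\Tr\Omega^\dagger\xi=0$, the matrix $\tau(z)$ is a state, and it has rank $r$ for small $\eps$. Uniformly on the strip,
\[
 \tau(z)=\sigma+\eps(h+\eta\Omega^\dagger+\Omega\eta^\dagger)+O(\eps^2).
\]
For $\operatorname{Re}z=1$, Lemma~\ref{lem:disc} shows that $\tau(z)$ is within $O(\eps^2)$ of a point of $K_0$. Lemma~\ref{lem:compare} gives $\Tr\tau(z)^{\otimes n}M_n\le e^{-L+o(L)}$ on that line. The bound is uniform in $z$, because the lemma applies to any sequence $z_n$. On the other line we use $\Tr\tau(z)^{\otimes n}M_n\le1$.

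Apply Eq.~\eqref{eq:hirschman} to $F(z)=M_n^{1/2}\Psi(z)^{\otimes n}$, for which $\|F\|^2=(1+\eps^2\|\xi\|^2)^n\Tr\tau^{\otimes n}M_n$. Since $n\eps^2=L$, we obtain
\begin{align*}
 \log\Tr\tau(s)^{\otimes n}M_n
 &\le-sL+L\Big(\int\|\xi\|^2d\nu_s-\|\xi(s)\|^2\Big)+o(L)\\
 &=-\Big(s-\int\|\eta\|^2d\nu_s\Big)L+o(L).
\end{align*}
The last bracket lies in $(0,1)$. Since $\|\tau(s)-\rho_n\|=O(\eps^2)$, a second application of Lemma~\ref{lem:compare} proves Eq.~\eqref{eq:power}. \qed

\section{Proof of the upper bound in Theorem~\ref{thm:price}}\label{app:upper}

\subsection{The preliminary estimate}\label{app:pilot}

Measure $n_0$ copies with a fixed finite tomographically complete POVM. Let $\tilde\rho$ be a point of $K$ nearest to the linear inversion estimate. By Hoeffding's inequality,
\begin{equation}\label{eq:pilot}
 \Pr\nolimits_\rho(\|\tilde\rho-\rho\|>x)\le Ce^{-cn_0x^2}\qquad(\rho\in K).
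\end{equation}
Here and below, $C$ and $c$ are positive constants that do not depend on $n$ or on the states. Fix a compact neighbourhood $K'$ of $K$ in $\M_1$, and let $\tilde\sigma$ minimize $\ell(\tilde\rho,\cdot)$ over $K'\cap\M_0$. We use two facts.

\begin{itemize}
\item[(P1)] On $K'\times K'$ the loss is comparable to the squared distance, by Eq.~\eqref{eq:loss} and compactness. Hence $\|\tilde\sigma-\tilde\rho\|+\|\tilde\sigma-\rho\|\le C\|\tilde\rho-\rho\|$ when $\rho\in K_0$.
\item[(P2)] Suppose that $\eps_n\to0$, $\tilde\sigma_n\to\sigma$ and $(\tilde\rho_n-\tilde\sigma_n)/\eps_n\to h$. Then $\sigma\in K_0$, $h\in T_1$ and $h\perp T_0$. Indeed, comparing $\tilde\sigma_n$ with points $\tilde\sigma_n+\eps_nv+o(\eps_n)$ of $\M_0$ gives $g(h,h)\le g(h-v,h-v)$ for all $v\in T_0$.
\end{itemize}

\subsection{The distribution of $W$}

The space $\mathcal N_\sigma$ has constant dimension, so the $X_a$ can be chosen locally as smooth functions of $\sigma$. The form $G_\gamma(h)=u^T\Gamma u$ is continuous in $(\sigma,h)$, and it increases to $G(h)$ as $\gamma\downarrow0$.

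\begin{lemma}\label{lem:wilks}
Let $\sigma_n\in\M_0$ and $\rho_n$ both converge to $\sigma\in K_0$, and let $m\to\infty$. Define $W$ by Eq.~\eqref{eq:W} at $\sigma_n$, measure it in the state $\rho_n^{\otimes m}$, and suppose that $\sqrt m\Tr\rho_nX_a\to x_a$. Work in a basis with $Z=I+iS$ at $\sigma$.
\begin{itemize}
\item[(a)] $\limsup\E(W-\frac12x^T\Gamma x)^2\le C_\gamma(1+|x|^2)$, where $C_\gamma$ depends only on $\gamma$ and $k$.
\item[(b)] If $x=0$, then $W$ converges in law to a variable $W_\infty$ with
\[
 \E e^{\theta W_\infty}\le e^{k/(4\gamma)}(1-\theta)^{-k/2}\qquad(0<\theta<1).
\]
\end{itemize}
\end{lemma}

\begin{proof}
We use the algebraic central limit theorem \cite{GvW}. Expand a product of the centred operators $\bar X_a-\sqrt m\Tr\rho_nX_a$ as a sum over copies. Terms in which some copy occurs exactly once vanish. The terms in which some copy occurs at least three times contribute $O(m^{-1/2})$ in total. Only pairings survive, so all ordered moments converge to those of a centred Gaussian family $F_a$ with $\langle F_aF_b\rangle=Z_{ab}$. The moments of $W$ therefore converge to those of $\frac12(x+F)^T\Gamma(x+F)$. Since $\Gamma\le I/(2\gamma)$, this gives (a).

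For (b), bring $S$ to its real normal form. The family $F$ splits into independent parts. The kernel of $S$, of dimension $k_0$, gives commuting standard normal variables. Each $\mu_j$ gives a canonical pair $(Q_j,P_j)$ with $[Q_j,P_j]=2i\mu_j$ and unit variances. This pair is in a thermal state, so
\[
 Q_j^2+P_j^2=2\mu_j(2N_j+1),\qquad \Pr(N_j=l)=(1-y_j)y_j^l,\qquad y_j=\frac{1-\mu_j}{1+\mu_j}.
\]
The matrix $\Gamma$ acts on the kernel as $1-2\gamma$, and on the $j$th pair as a scalar $\Gamma_j\le\min\{\artanh(\mu_j)/\mu_j,\,1/(2\gamma)\}$. The limiting moments are thus those of
\[
 W_\infty=\frac{1-2\gamma}2\chi^2_{k_0}+\sum_j\Gamma_j\mu_j(2N_j+1).
\]
Since $2\Gamma_j\mu_j\le\log(1/y_j)$, we have
\[
 \E e^{2\theta\Gamma_j\mu_jN_j}\le\frac{1-y_j}{1-y_j^{1-\theta}}\le\frac1{1-\theta}.
\]
This proves the bound in (b). It also shows that the law of $W_\infty$ is determined by its moments, which gives convergence in law.
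\end{proof}

\subsection{Analysis of the criterion}

The set of pairs $(\sigma,h)$ with $\sigma\in K_0$, $h\in T_1$, $h\perp T_0$ and $g(h,h)=1$ is compact. The function $G$ is lower semicontinuous on it, so $\bar\kappa=\max_{K_0}\kappa$ is attained. Fix $\delta\in(0,1/6)$. The open sets $\{(\bar\kappa+\delta)G_\gamma>1\}$ grow as $\gamma\downarrow0$ and cover this compact set. We can therefore fix $\gamma$ such that
\begin{equation}\label{eq:gamma}
 g(h,h)\le(\bar\kappa+\delta)G_\gamma(h)\qquad(\sigma\in K_0,\ h\in T_1,\ h\perp T_0).
\end{equation}
Take $n_0=\lfloor\delta n\rfloor$. By Eq.~\eqref{eq:pilot} and (P1), we can fix $R$ such that, for large $n$ and all $\rho\in K_0$,
\begin{equation}\label{eq:R}
 \|\tilde\rho-\tilde\sigma\|\le R\eps\quad\text{and}\quad\|\rho-\tilde\sigma\|\le R\eps
\end{equation}
with probability at least $1-\alpha_n/2$. The constant $A\ge1$ is chosen last. Because $1\ll L\ll n$, both $m$ and $B\sim(1-\delta)L/A$ tend to infinity. All uniform statements below follow by passing to convergent subsequences of the states involved.

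\medskip\noindent\textbf{Overfitting probability.}
Let $\rho\in K_0$, and condition on a preliminary outcome that satisfies Eq.~\eqref{eq:R}. The $X_a$ annihilate $\tilde\sigma$ and its tangent space in $\M_0$, so $\sqrt m\Tr\rho X_a=O(\sqrt m\,\eps^2)\to0$. Put $\theta=1/(1+\delta)$. By Lemma~\ref{lem:wilks}(b), for large $n$,
\[
 \E e^{\theta\min(W,2A)}\le C_1:=2e^{k/(4\gamma)}(1-\theta)^{-k/2}.
\]
The constant $C_1$ does not depend on $A$. The blocks are independent, so
\[
 \Pr\big(\Lambda>(1+\delta)^2L\big)\le C_1^Be^{-(1+\delta)L}.
\]
If $A\ge2\delta^{-1}\log C_1$, this is at most $\alpha_n/2$ for large $n$. The total overfitting probability is then at most $\alpha_n$.

\medskip\noindent\textbf{Risk.}
Let $\rho\in K$. When $\hat m=1$, the loss is at most $C\|\tilde\rho-\rho\|^2$, whose mean is $O(1/n)=o(\eps^2)$. When $\hat m=0$, the loss is at most $C(\|\tilde\rho-\rho\|^2+R^2\eps^2)$. The event $\|\tilde\rho-\rho\|>\eps L^{-1/4}$ has probability $o(1)$, so it also contributes $o(\eps^2)$.

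It remains to bound $\ell(\rho,\tilde\sigma)\Pr(\hat m=0\mid\tilde\rho)$ for preliminary outcomes with $\|\tilde\rho-\rho\|\le\eps L^{-1/4}$ and $\|\tilde\rho-\tilde\sigma\|\le R\eps$. Take any sequence of such states. Along a subsequence, $\tilde\sigma\to\sigma$ and $(\rho-\tilde\sigma)/\eps\to h$. By (P2), $\sigma\in K_0$ and $h\perp T_0$, and clearly $\|h\|\le R$. Also $\ell(\rho,\tilde\sigma)/\eps^2\to g(h,h)/2$.

If $G_\gamma(h)/2<1+6\delta$, this limit is at most $(\bar\kappa+\delta)(1+6\delta)$ by Eq.~\eqref{eq:gamma}. Otherwise, apply Lemma~\ref{lem:wilks}(a) with $x=\sqrt A\,u$. It gives
\[
 \liminf\frac{\E\min(W,2A)}A\ge\min\{G_\gamma(h)/2,\,2\}-\frac{C_2}{\sqrt A},
\]
where $C_2$ does not depend on $A$. Choose $A$ so that also $C_2/\sqrt A\le\delta$. The right-hand side is then at least $1+5\delta$. The summands of $\Lambda$ are independent and bounded, so Chebyshev's inequality gives $\Lambda/L\ge(1-\delta)(1+5\delta)-o(1)$ with probability tending to one. Since $(1-\delta)(1+5\delta)>(1+\delta)^2$, we get $\Pr(\hat m=0\mid\tilde\rho)\to0$.

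In both cases the limit superior of $\ell(\rho,\tilde\sigma)\Pr(\hat m=0\mid\tilde\rho)/\eps^2$ is at most $(\bar\kappa+\delta)(1+6\delta)$. The same bound therefore holds for $\limsup nR_n(\alpha_n)/L$. Letting $\delta\to0$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:share}(i)}\label{app:share}

Obtain $\tilde\rho$ and $\tilde\sigma$ from $\lfloor n/2\rfloor$ copies as in Appendix~\ref{app:pilot}, and let $m$ be the number of remaining copies. Let $P$ now be the support projector of $\tilde\sigma$. Choose an orthonormal basis $\{Y_a\}$ of the orthogonal complement of $\mathcal C_{\tilde\sigma}$ in the space of matrices $Y=(1-P)YP$. Put $y_a(\rho)=\Tr Y_a^\dagger\rho$.

We first claim that there are constants $\delta_0>0$ and $C$ such that
\begin{equation}\label{eq:transversal}
 \|\tilde\rho-\tilde\sigma\|\le\delta_0\quad\Longrightarrow\quad\|\tilde\rho-\tilde\sigma\|\le C|y(\tilde\rho)| .
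\end{equation}
If not, there is a sequence with $\eps_n=\|\tilde\rho_n-\tilde\sigma_n\|\to0$ and $y(\tilde\rho_n)/\eps_n\to0$. By (P2), a subsequence of $(\tilde\rho_n-\tilde\sigma_n)/\eps_n$ converges to a unit vector $h\perp T_0$ at some $\sigma\in K_0$. The space $\mathcal C_\sigma$ depends continuously on $\sigma$, because its dimension is constant. Hence the off-diagonal block of $h$ lies in $\mathcal C_\sigma$, which contradicts \eqref{eq:S}.

The procedure is as follows. If $\|\tilde\rho-\tilde\sigma\|>\delta_0$, select $\M_1$. Otherwise measure
\[
 W'=\sum_a\bar Y_a\bar Y_a^\dagger,\qquad \bar Y_a=\frac1{\sqrt m}\sum_{i=1}^mY_a^{(i)},
\]
on the remaining copies, and select $\M_1$ if and only if $W'>1$. Report $\tilde\rho$ or $\tilde\sigma$ accordingly.

\medskip\noindent\textbf{Overfitting probability.}
Let $\rho\in K_0$ and $\Delta=\|\rho-\tilde\sigma\|$. The linear map $y$ vanishes at $\tilde\sigma$ and on its tangent space in $\M_0$, so $|y(\rho)|\le C\Delta^2$. The function $\Tr\rho(1-P)$ is smooth and nonnegative on the rank-$r$ states and vanishes at $\tilde\sigma$, so it is at most $C\Delta^2$. Since $Y_aY_a^\dagger\le1-P$, we have, given $\tilde\sigma$,
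\[
 \Pr(W'>1)\le\E W'=(m-1)|y(\rho)|^2+\sum_a\Tr\rho Y_aY_a^\dagger\le C(n\Delta^4+\Delta^2).
\]
By Eq.~\eqref{eq:pilot} and (P1), the mean of the right-hand side is $O(1/n)$, and the event $\|\tilde\rho-\tilde\sigma\|>\delta_0$ has exponentially small probability.

\medskip\noindent\textbf{Risk.}
Let $\rho\in K$. Let $\psi$ purify $\rho^{\otimes m}$, and let $\phi$ be its projection onto the spectral subspace $W'\le1$. Then $|\langle\phi,\bar Y_a\psi\rangle|\le\|\bar Y_a^\dagger\phi\|\le\|\phi\|$. On the other hand,
\[
 \bar Y_a\psi=\sqrt m\,\overline{y_a(\rho)}\,\psi+\psi',\qquad\|\psi'\|^2\le\Tr\rho Y_a^\dagger Y_a\le1 .
\]
Since $\langle\phi,\psi\rangle=\|\phi\|^2$, it follows that $\sqrt m\,|y_a(\rho)|\,\|\phi\|\le2$ for every $a$. Hence
\[
 |y(\rho)|^2\Pr(W'\le1)\le4d^2/m .
\]
By Eq.~\eqref{eq:transversal}, the loss when $\hat m=0$ is at most $C(|y(\rho)|^2+\|\tilde\rho-\rho\|^2)$. The loss when $\hat m=1$ is at most $C\|\tilde\rho-\rho\|^2$. The risk is therefore $O(1/n)$.

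\medskip
This proves the case $j=1$. For general $j$, run the procedure on $2j-1$ disjoint subsamples of equal size and select by majority. Report the estimate of the first run that agrees with the majority. The overfitting probability is $O(n^{-j})$, and the loss is at most the sum of the $2j-1$ losses. \qed

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

In this appendix $k=d-1-q\ge2$ denotes the complex codimension of $\M_0$.

\subsection{A problem for coherent states}

Consider a $k$-mode coherent state $|a\rangle$ with $a\in\C^k$, and let $Q=1-|0\rangle\langle0|$. Measure the POVM that consists of $|0\rangle\langle0|$ and the density $\pi^{-k}Q|\zeta\rangle\langle\zeta|Q$, $\zeta\in\C^k$. For the vacuum outcome put $\hat a=0$. Otherwise use the James--Stein estimate \cite{JS}
\[
 \hat a=\chi(|\zeta|^2)\,\zeta,\qquad \chi(s)=1-\frac{k-1}s .
\]

\begin{lemma}\label{lem:js}
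Let $x=|a|^2$. The risk $\mathcal R(x)=\E|\hat a-a|^2$ satisfies $\mathcal R(x)<k$ for all $x$, and $\mathcal R(x)\to0$ as $x\to0$.
\end{lemma}

\begin{proof}
The outcome $\zeta$ has density $\pi^{-k}e^{-x-|\zeta|^2}\,|\sum_{N\ge1}(\zeta^\dagger a)^N/N!|^2$. Let $p_N=e^{-x}x^N/N!$, and let $s_N$ be a Gamma variable of shape $N+k$ and unit scale. For a function $F$ of $|\zeta|^2$,
\[
 \pi^{-k}\int e^{-|\zeta|^2}|\zeta^\dagger a|^{2N}F(|\zeta|^2)\,d^{2k}\zeta=N!\,x^N\,\E F(s_N).
\]
Averaging over the phase of $\zeta$ removes the other terms, and we find
\[
 \E|\hat a|^2=\sum_{N\ge1}p_N\,\E[s_N\chi(s_N)^2],\qquad
 \E\,a^\dagger\hat a=\sum_{N\ge2}Np_N\,\E\chi(s_N),\qquad |a|^2=\sum_NNp_N .
\]
Using $\E s_N=N+k$ and $\E s_N^{-1}=1/(N+k-1)$, we obtain
\[
 \mathcal R(x)=\Big(2+\frac1k\Big)p_1+\sum_{N\ge2}\Big(k-\frac{(k-1)^2}{N+k-1}\Big)p_N .
\]
This tends to zero with $x$. For $k\ge3$ every coefficient is less than $k$. For $k=2$ we have $e^x(\mathcal R(x)-2)\le-2+x/2-x^2/6<0$.
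\end{proof}

\subsection{The procedure}

We use the two-stage localization and the Fock space embedding that are standard in quantum local asymptotic normality \cite{GK}. Obtain $\tilde\rho$ and $\tilde\sigma$ from $n_0=\lceil n^{0.9}\rceil$ copies as in Appendix~\ref{app:pilot}. Here $\tilde\sigma$ is a point of $\M_0$ nearest to $\tilde\rho$, since $\ell(\rho,\rho')=\|\rho-\rho'\|^2/2$ for pure states. Put $m=n-n_0$ and $\delta=n^{-0.4}$. By Eq.~\eqref{eq:pilot}, $\|\tilde\rho-\rho\|\le\delta$ except with probability $O(e^{-cn^{0.1}})$. The exceptional event is negligible, so we condition on a preliminary outcome outside it.

If $\|\tilde\rho-\tilde\sigma\|>\delta$, select $\M_1$ and apply the covariant measurement to the remaining copies. The conditional risk is $(d-1)/(m+d)$. This case does not occur when $\rho\in\M_0$.

Otherwise, let $\tilde\psi$ be a state vector for $\tilde\sigma$, and write the true vector as
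\[
 \psi=\sqrt{1-|z|^2}\,\tilde\psi+z,\qquad z\perp\tilde\psi,\qquad|z|\le2\delta .
\]
The tangent space of $\M_0$ is a complex subspace of $\tilde\psi^\perp$. Split $z=(z_\parallel,z_\perp)\in\C^q\oplus\C^k$ accordingly. Near $\tilde\psi$, the manifold $\M_0$ is a graph $z_\perp=\Phi(z_\parallel)$ with $|\Phi(z_\parallel)|\le C|z_\parallel|^2$, uniformly in $\tilde\sigma$.

Identify the symmetric subspace of $m$ copies with the sectors of at most $m$ particles in the Fock space over $\tilde\psi^\perp$. The vector $\psi^{\otimes m}$ and the coherent vector $|\sqrt m\,z\rangle$ have the same direction in each sector. Their squared amplitudes are the binomial distribution with parameters $(m,|z|^2)$ and the Poisson distribution with mean $m|z|^2$. By Le Cam's inequality \cite{LeCam}, these distributions are within $m|z|^4$ in total variation. The overlap of the two vectors is therefore at least $1-m|z|^4$, and their trace distance is $O(\sqrt n\,\delta^2)=O(n^{-0.3})$.

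Apply heterodyne detection to the $q$ tangent modes, and the measurement of Lemma~\ref{lem:js} to the $k$ normal modes. Divide both estimates by $\sqrt m$ and project each onto the ball of radius $2\delta$. This gives $\hat z_\parallel$ and $\hat z_\perp$; the projections do not increase the Euclidean errors. If the normal modes give the vacuum outcome, select $\M_0$ and report the state with coordinates $(\hat z_\parallel,\Phi(\hat z_\parallel))$. Otherwise select $\M_1$ and report $(\hat z_\parallel,\hat z_\perp)$.

We now bound the risk. The infidelity between states with coordinates $z,z'=O(\delta)$ is at most $(1+O(\delta^2))|z-z'|^2$. Using $\Phi(\hat z_\parallel)$ in place of $0$ changes the squared error by $O(\delta^3)=o(1/n)$. The loss is always $O(\delta^2)$, so replacing $\psi^{\otimes m}$ by the coherent state changes the risk by $O(\delta^2n^{-0.3})=o(1/n)$. Heterodyne detection has mean squared error $1$ per mode. The conditional risk is therefore at most
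\[
 \frac{q+\mathcal R(m|z_\perp|^2)+o(1)}{m},
\]
uniformly in the states.

By Lemma~\ref{lem:js}, this is at most $(d-1+o(1))/n$, which matches the minimax lower bound $(d-1)/(n+d)$. If $\rho\in\M_0$, then $m|z_\perp|^2=O(n\delta^4)=O(n^{-0.6})$. The risk is then at most $(q+o(1))/n$, and the probability of selecting $\M_1$ is at most $1-e^{-m|z_\perp|^2}+O(n^{-0.3})=O(n^{-0.3})$. \qed

\begin{thebibliography}{99}\small
\bibitem{Akaike} H. Akaike, A new look at the statistical model identification, \emph{IEEE Trans. Autom. Control} \textbf{19}, 716 (1974).
\bibitem{Schwarz} G. Schwarz, Estimating the dimension of a model, \emph{Ann. Statist.} \textbf{6}, 461 (1978).
\bibitem{Yang} Y. Yang, Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation, \emph{Biometrika} \textbf{92}, 937 (2005).
\bibitem{LP} H. Leeb and B. M. P\"otscher, Sparse estimators and the oracle property, or the return of Hodges' estimator, \emph{J. Econometrics} \textbf{142}, 201 (2008).
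\bibitem{PG} S. van der Pas and P. Gr\"unwald, Almost the best of three worlds: risk, consistency and optional stopping for the switch criterion in nested model selection, arXiv:1408.5724.
\bibitem{Usami} K. Usami, Y. Nambu, Y. Tsuda, K. Matsumoto and K. Nakamura, Accuracy of quantum-state estimation utilizing Akaike's information criterion, \emph{Phys. Rev. A} \textbf{68}, 022314 (2003).
\bibitem{Yin} J. O. S. Yin and S. J. van Enk, Information criteria for efficient quantum state estimation, arXiv:1103.3251.
\bibitem{GKD} M. Gu\c{t}\u{a}, T. Kypraios and I. Dryden, Rank-based model selection for multiple ions quantum tomography, arXiv:1206.4032.
\bibitem{Ferrie} C. Ferrie, Quantum model averaging, arXiv:1405.6329.
\bibitem{YY} H. Yano and N. Yamamoto, Quantum information criteria for model selection in quantum state estimation, arXiv:2304.10949.
\bibitem{YMY} H. Yano, Y. Maeda and N. Yamamoto, Statistical inference for quantum singular models, arXiv:2411.16396.
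\bibitem{KH} W. Kumagai and M. Hayashi, Quantum hypothesis testing for Gaussian states: quantum analogues of $\chi^2$, $t$-, and $F$-tests, \emph{Commun. Math. Phys.} \textbf{318}, 535 (2013).
\bibitem{KLY} R. N. Karmakar, S. Lahiry and K. Yamagata, Asymptotic efficiency of tests for quantum statistical models, arXiv:2611.19141.
\bibitem{Hayashi02} M. Hayashi, Two quantum analogues of Fisher information from a large deviation viewpoint of quantum estimation, \emph{J. Phys. A} \textbf{35}, 7689 (2002).
\bibitem{BBH} M. Berta, F. G. S. L. Brand\~ao and C. Hirche, On composite quantum hypothesis testing, \emph{Commun. Math. Phys.} \textbf{385}, 55 (2021).
\bibitem{MSW} M. Mosonyi, Z. Szil\'agyi and M. Weiner, On the error exponents of binary state discrimination with composite hypotheses, \emph{IEEE Trans. Inf. Theory} \textbf{68}, 1032 (2022).
\bibitem{BRT} S. Beigi, R. Rubboli and M. Tomamichel, Additivity of quantum relative entropies as a single-copy criterion, arXiv:2507.05696.
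\bibitem{CLR} F. Ciolli, R. Longo and G. Ruzzi, The information in a wave, \emph{Commun. Math. Phys.} \textbf{379}, 979 (2020).
\bibitem{Beigi} S. Beigi, Sandwiched R\'enyi divergence satisfies data processing inequality, \emph{J. Math. Phys.} \textbf{54}, 122202 (2013).
\bibitem{HM} A. W. Harrow and A. Montanaro, Testing product states, quantum Merlin--Arthur games and tensor optimization, \emph{J. ACM} \textbf{60}, 3 (2013).
\bibitem{FY} A. Fujiwara and K. Yamagata, Efficiency of estimators for locally asymptotically normal quantum statistical models, \emph{Ann. Statist.} \textbf{51}, 1159 (2023).
\bibitem{Hayashi98} M. Hayashi, Asymptotic estimation theory for a finite-dimensional pure state model, \emph{J. Phys. A} \textbf{31}, 4633 (1998).
\bibitem{BM} D. Bru{\ss} and C. Macchiavello, Optimal state estimation for $d$-dimensional quantum systems, \emph{Phys. Lett. A} \textbf{253}, 249 (1999).
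\bibitem{FN} A. Fujiwara and H. Nagaoka, An estimation theoretical characterization of coherent states, \emph{J. Math. Phys.} \textbf{40}, 4227 (1999).
\bibitem{GM} R. D. Gill and S. Massar, State estimation for large ensembles, \emph{Phys. Rev. A} \textbf{61}, 042312 (2000).
\bibitem{Hirschman} I. I. Hirschman, A convexity theorem for certain groups of transformations, \emph{J. Analyse Math.} \textbf{2}, 209 (1952).
\bibitem{GvW} N. Giri and W. von Waldenfels, An algebraic version of the central limit theorem, \emph{Z. Wahrsch. verw. Gebiete} \textbf{42}, 129 (1978).
\bibitem{JS} W. James and C. Stein, Estimation with quadratic loss, \emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.} \textbf{1}, 361 (1961).
\bibitem{GK} M. Gu\c{t}\u{a} and J. Kahn, Local asymptotic normality for qubit states, \emph{Phys. Rev. A} \textbf{73}, 052108 (2006).
\bibitem{LeCam} L. Le Cam, An approximation theorem for the Poisson binomial distribution, \emph{Pacific J. Math.} \textbf{10}, 1181 (1960).
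\end{thebibliography}

\end{document}
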